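# What Is a Degraded Replica Worth? Exact Bias Cancellation and the Minimax Cost of Skipped Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fault-tolerant method MeCeFO keeps a damaged data-parallel replica running by skipping attention blocks in its backward pass and computing only part of its weight gradient. This preserves throughput, but the gradients are biased. We determine how much they can contribute to training. Each attention block turns the backward signal by some angle, and a short recursion combines these angles into one *fault angle* $\Psi\in[0,\pi/2]$. Suppose that $m$ of $n$ replicas share a fault and the other $h=n-m\ge1$ are intact. We show that the intact replicas can cancel the bias exactly, by inserting random scalar gains into the one backward pass they already perform. The resulting noise level is
$$V=\frac{\sigma^2}{n}\Big(1+\frac mh\sin^2\Psi\Big).$$
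This is minimax optimal, including the constant, among all adaptive algorithms that use such passes. For weights behind the skipped blocks, $\Psi$ is the sum of the block angles, capped at $\pi/2$. A degraded replica can therefore be worthless even when its relative gradient error is arbitrarily small. For arbitrary faults that leave one replica intact, the method converges on smooth nonconvex objectives without a relative-error assumption.

## 1 Introduction

When a node fails in pipeline-parallel training, the data-parallel replica that contains it cannot finish its work. One can leave that replica out until it recovers [2], or assign its data redundantly to others [3, 4]. Hu et al. [1] proposed a cheaper option, MeCeFO, in which a neighboring node takes over the lost layers. To keep pace, the neighbor bypasses multi-head attention (MHA) in the backward pass and projects its feedforward (FFN) weight gradients to low rank. The reported loss of throughput is only a few percent.

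Throughput counts a token processed by the degraded replica like any other token. Yet every gradient behind a skipped block is computed from the wrong backward signal. The analysis in [1] handles this by assuming that the error is at most a fixed fraction of the true gradient. The bias must then vanish at stationary points, which a single persistent failure can prevent (Section 5). Discarding the affected gradients removes the bias, but wastes the work spent on them. We therefore ask:

> *If training must converge to a true stationary point, and no replica may run an extra backward pass, how much is a degraded replica worth?*

We give an exact answer for a model in which replicas may rescale the two branches of each residual block. When faults are rare, a degraded replica is worth $\cos^2\Psi$ intact ones. Our contributions are as follows.

- **Exact cancellation.** We construct an unbiased gradient estimator for every fault pattern that leaves one replica intact. It gives the rate $\mathcal O(1/\sqrt{nT})$ whenever a constant fraction is intact, even under persistent or adversarial faults (Theorem 1, Corollary 1).
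- **The exact minimax constant.** For one degraded replica, or several with the same fault, no adaptive algorithm has a smaller noise level. The result covers the whole model, including the missing MHA gradients and the low-rank projection (Theorem 2). It also shows exactly when discarding is optimal (Corollary 2).
- **Different faults.** When each replica has at most one failed node, our excess over the fault-free noise level is optimal within a factor $4n/h$ (Theorem 3).

## 2 Preliminaries and related works

**Setting.** We minimize $f(w)=\mathbb E_\xi F(w;\xi)$. In every iteration, each replica draws a fresh, independent sample or minibatch $\xi$ from a common distribution. Using each batch only once is also a stated requirement of the production system in [2].

**Randomized backpropagation.** DropBP [5] skips residual branches at random, and Wu et al. [6] damp them in the backward pass only. Oktay et al. [7] and Bakong et al. [8] replace Jacobians by unbiased sketches, and [8] finds the best sketch for a single node of the computational graph. These unbiased schemes require each local sketch to be conditionally unbiased. That is impossible on a replica that always skips the same blocks. We obtain unbiasedness across replicas and optimize over all layers jointly.

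**Biased and auxiliary gradients.** Persistent bias leaves SGD with an error floor [9]. Chayti and Karimireddy [10] correct a cheap auxiliary gradient by control variates. Gupta and Li [11] switch between oracles of different fidelity as the target accuracy increases. Both give upper bounds for given oracles. Here the intact replicas can also change what their oracle computes, and we find the best way to do so.

**Tools.** Our estimator is a randomized telescoping sum, as in Rhee and Glynn [12]. The duality between estimators and lower bounds follows Elfving's theory of optimal designs [13]. Angles also add in Grcar's formula for the nuclear norm of a rank-two matrix [14], which corresponds to two skipped blocks and one parameter group. Real parts of complex products appear as extremal tensors in Friedland and Lim [15]. We also use the van Trees argument [16] and the standard analysis of nonconvex SGD [17].

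## 3 Method

### 3.1 Overview

**Gains.** Number the transformer layers $1,\dots,L$ in the order of the *backward* pass, and call the embedding layer $L+1$. In this order, layer $\ell\le L$ ends with its MHA block, which maps the backward signal $v$ to $v+J_\ell^\top v$. A *gain* $u_\ell=(b,c)\in\mathbb R^2$ replaces this map by
$$v\mapsto b\,v+c\,J_\ell^\top v .$$
Exact backpropagation uses $\mathbf 1=(1,1)$, and skipping uses $\mathbf e=(1,0)$.

Split the parameter space into orthogonal *groups* $k$, each belonging to a layer $\ell(k)$. Layer $L+1$ has at least one group. Let $g_k(w,\xi;u)$ be the gradient for group $k$ computed from the signal entering its layer. It is multilinear in $u_1,\dots,u_{\ell(k)-1}$. When all gains equal $\mathbf 1$, which we write as $u=\mathbf 1$, it equals $\nabla_kF(w;\xi)$.

**Faults.** A *fault* is a pair $\phi=(S,K)$. A replica with this fault must use $u_\ell\in\mathbb R\mathbf e$ for $\ell\in S$, and we call such gains *admissible*. It cannot report the groups in $K$. An intact replica has $S=K=\emptyset$.

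In MeCeFO, $S$ consists of the layers of the failed node and its neighbor. Each FFN gradient $G$ in these layers splits into the groups $GV_1V_1^\top$ and $G(I-V_1V_1^\top)$, where $V_1$ holds the top right singular vectors of the weight matrix. We take $V_1$ to be common to all replicas. The set $K$ consists of the groups of the second kind and the MHA weights of these layers.

**Why rescaling is not enough.** If $m$ replicas skip one block, the $h$ intact replicas can compensate with the gain $(1,n/h)$. This fails for several blocks, because a path through $j\ge1$ skipped branches then has average weight $(n/h)^{j-1}$. The gains of different blocks must be coupled.

### 3.2 Key technique I: the fault angle

The method takes a *profile* as input. It consists of a scale $\sigma_k>0$ for each group and a Euclidean norm $|\cdot|_\ell$ on the gains of each block, with $|\mathbf 1|_\ell=1$. Let $\theta_\ell$ be the angle between $\mathbf 1$ and $\mathbf e$ in this norm. We require $\theta_\ell\in(0,\pi/2)$. For a fault $(S,K)$, put
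$$R_\ell=\sum_{\ell(k)\ge\ell}\sigma_k^2,\qquad W_\ell=\sum_{k\in K,\ \ell(k)=\ell}\sigma_k^2,\qquad \sigma^2=R_1 .$$
Set $R_{L+2}=0$ and $\chi_{L+1}=0$. Define angles in $[0,\pi/2]$, in decreasing order of $\ell$, by
$$R_\ell\sin^2\psi_\ell=W_\ell+R_{\ell+1}\sin^2\chi_\ell\quad(\ell\le L+1),\qquad \chi_\ell=\min\Big\{\psi_{\ell+1}+\theta_\ell\,\mathbb I[\ell\in S],\ \frac\pi2\Big\}\quad(\ell\le L).\tag{1}$$
The *fault angle* is $\Psi=\psi_1$. Thus angles add across skipped blocks, and squared sines are averaged across parameter groups.

### 3.3 Key technique II: one random switch

Fix a fault and a number $\lambda_1\in[0,1]$. For $\ell=1,\dots,L$, define a gain $d_\ell$, a probability $p_\ell$ and a number $\lambda_{\ell+1}\ge0$ as follows.

- **(a)** If $\ell\notin S$, put $d_\ell=\mathbf 1$, $p_\ell=0$ and $\lambda_{\ell+1}=\lambda_\ell$.
- **(b)** If $\ell\in S$ and $\chi_\ell=\pi/2$, put $d_\ell=0$, $p_\ell=0$ and $\lambda_{\ell+1}=0$.
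- **(c)** Otherwise put $r_\ell=\cos\chi_\ell/\cos\psi_{\ell+1}$ and, with $0/0=0$,
$$d_\ell=\frac{r_\ell\,\mathbf e}{|\mathbf e|_\ell},\qquad p_\ell=\frac{\lambda_\ell\cos\chi_\ell\sin\theta_\ell}{\sin\psi_{\ell+1}+\lambda_\ell\cos\chi_\ell\sin\theta_\ell},\qquad \lambda_{\ell+1}=p_\ell+(1-p_\ell)\lambda_\ell r_\ell\cos\theta_\ell .$$

The **degraded pass** $D$ uses the admissible gains $d_\ell$. It reports $g_k$ for $k\notin K$ and zero for $k\in K$.

The **correcting pass** $H$ treats each layer $\ell$ as follows until it switches.

1. It reports each group $k$ of the layer with weight $1-\lambda_\ell\,\mathbb I[k\notin K]$.
2. If $\ell\le L$, it tosses an independent coin. With probability $1-p_\ell$, it uses the gain $\mathbf 1/(1-p_\ell)$ and continues. With probability $p_\ell$, it uses the gain $(\lambda_{\ell+1}\mathbf 1-\lambda_\ell d_\ell)/p_\ell$ and *switches*: all later layers use the gains and weights of $D$.

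**Algorithm 1 (one iteration).** Let the degraded replicas have faults $\phi_1,\dots,\phi_m$, let $h=n-m\ge1$, and set $\lambda_1=m/n$. If $m=0$, take an ordinary SGD step. Otherwise:

1. Degraded replica $i$ runs the degraded pass for $\phi_i$ and obtains $D_i$.
2. Intact replica $j$ draws $i\in\{1,\dots,m\}$ uniformly and independently, runs the correcting pass for $\phi_i$, and obtains $H_j$.
3. Update $w\leftarrow w-\eta\hat g$, where $\hat g=\frac1h\sum_jH_j+\frac1n\sum_iD_i$.

**Overhead.** Every replica runs one backward pass and stores no extra activations. The gains are scalar multiplications. To weight the two parts of an affected FFN gradient separately, an intact replica also needs $V_1$ and one low-rank projection.

## 4 Convergence analysis

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $\beta$-Lipschitz, and $\Delta=f(w^{(0)})-\inf f<\infty$.

**Assumption 2 (Second moments).** For some $\rho\ge0$ and all $w,k,u$,
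$$\mathbb E\,g_k(w,\xi;\mathbf 1)=\nabla_kf(w),\qquad \mathbb E\|g_k(w,\xi;u)\|^2\le\sigma_k^2\big(1+\rho\|\nabla f(w)\|^2\big)\prod_{\ell<\ell(k)}|u_\ell|_\ell^2 .$$

**Remark.** Assumption 2 bounds the size of modified gradients. It allows them to point uphill and to remain biased at stationary points. It holds for some profile whenever all Jacobians are bounded and the output gradient has bounded second moment. To interpret $\theta_\ell$, suppose that $J_\ell^\top v$ is orthogonal to $v$ and has length $\kappa\|v\|$. The natural norm is then $|(b,c)|_\ell^2=(b^2+\kappa^2c^2)/(1+\kappa^2)$, and $\theta_\ell=\arctan\kappa$ is the angle by which the block turns $v$.

All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 2, let the faults be arbitrary, with angles $\Psi_1,\dots,\Psi_m$, and let $h\ge1$. Then $\mathbb E\hat g=\nabla f(w)$ and*
$$\mathbb E\|\hat g-\nabla f(w)\|^2\le V\big(1+\rho\|\nabla f(w)\|^2\big),\qquad V=\frac{\sigma^2}{n}\Big(1+\frac sh\Big),\qquad s=\sum_{i=1}^m\sin^2\Psi_i .$$

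The cancellation is an algebraic identity. An inaccurate profile can increase the variance, but it creates no bias.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let the faults and groups of each iteration depend arbitrarily on the past, subject to $h\ge1$ and $V\le\bar V$. With $\eta=\min\{1/(\beta(1+\rho\bar V)),\sqrt{2\Delta/(\beta\bar VT)}\}$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2\le\sqrt{\frac{8\beta\Delta\bar V}{T}}+\frac{2\beta\Delta(1+\rho\bar V)}{T}.$$

Since $V\le\sigma^2/h$, the leading term is $\mathcal O(\sigma/\sqrt{nT})$ whenever $h=\Omega(n)$.

We next show that $V$ cannot be improved. Fix the faults. A *single-pass algorithm* queries each replica $T$ times. For each query it chooses a point $w$ and admissible gains $u$, using all earlier answers and its own randomness. It receives $(g_k(w,\xi;u))_{k\notin K}$ for a fresh sample $\xi$. Its output $\hat w$ may be any function of the answers, and need not be linear or unbiased.

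Fix a profile and $\rho\ge2/\min_k\sigma_k^2$. Consider all problems that satisfy Assumption 2 and have $\nabla f(w)=w-w^\star$ with $\|w^\star\|\le1$. Define
$$\mathcal M_T=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\nabla f(\hat w)\|^2 .$$

**Theorem 2.** *If $m$ replicas share a fault of angle $\Psi$ and the other $h\ge1$ are intact, then*
$$\lim_{T\to\infty}T\,\mathcal M_T=\frac{\sigma^2}{n}\Big(1+\frac mh\sin^2\Psi\Big).$$
*Algorithm 1 with $w^{(0)}=0$ and step sizes $1/(t+1)$ attains this limit. The lower bound already holds for residual networks with linear branches.*

The cluster is therefore equivalent to
$$\frac{\sigma^2}{V}=h+m\cdot\frac{h\cos^2\Psi}{h+m\sin^2\Psi}\tag{2}$$
intact replicas. The worth of each degraded replica tends to $\cos^2\Psi$ as $m/h\to0$.

The natural unbiased alternative is *discarding*, which averages each group over only those replicas that compute it exactly.

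**Corollary 2.** *In Theorem 2, let $m\ge1$, $S\ne\emptyset$ and $a=\min S$. The noise level of discarding exceeds the optimum by $\frac{m}{nh}R_{a+1}\cos^2\chi_a$. Discarding is thus optimal if and only if $\psi_{a+1}+\theta_a\ge\pi/2$.*

**Theorem 3.** *Partition the layers into intervals. For each interval, fix one fault, possibly empty, whose blocks and groups lie in that interval. If each degraded replica has one of these faults and $h\ge1$, then*
$$\frac{\sigma^2}{n}\Big(1+\frac{s}{2n}\Big)\le\liminf_{T\to\infty}T\mathcal M_T\le\limsup_{T\to\infty}T\mathcal M_T\le\frac{\sigma^2}{n}\Big(1+\frac sh\Big).$$
*If instead each degraded replica has the MeCeFO fault of an arbitrary pair of adjacent pipeline stages, the same holds with $4n$ in place of $2n$.*

## 5 Examples

**Plain averaging has an error floor.** Let one scalar weight feed the block $x\mapsto x+(x^2/2-x)$, and let the loss be the block's output. Then $f(w)=w^2/2$, and the skipped gradient is always $1$. MeCeFO's average $(hw+m)/n$ vanishes at $w=-m/h$, away from the minimizer, and its relative-error assumption fails at $w=0$. Assumption 2 holds with $|(b,c)|^2=(b^2+c^2)/2$, $\sigma^2=6$ and $\rho=2/3$, so Algorithm 1 converges.

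**A right-angle threshold.** Suppose all weights lie in layer $L+1$, and a fraction $\sin^2\theta_0$ of $\sigma^2$ belongs to $K$. Then (1) gives
$$\Psi=\min\Big\{\theta_0+\sum_{\ell\in S}\theta_\ell,\ \frac\pi2\Big\}.$$
A low-rank projection thus acts as one more skipped block. Once the sum reaches $\pi/2$, the degraded replicas contribute nothing.

**An accurate gradient can be worthless.** Take one group, $K=\emptyset$, and $L$ skipped blocks with $|(b,c)|_\ell^2=b^2\cos^2\theta+c^2\sin^2\theta$. In the network of Lemma 4, the noise terms of the exact and skipped gradients have correlation $\cos^L\theta$. The relative mean-square error of skipping is at most $1-\cos^{2L}\theta+\mathcal O(\varepsilon)$, where the parameter $\varepsilon$ of that lemma is arbitrarily small. For $L\ge2$ and $\theta=\pi/(2L)$, this is at most $\pi^2/(4L)+\mathcal O(\varepsilon)$, although $\Psi=\pi/2$.

The table evaluates (2) in this example for $n=4$, $m=1$ and eight skipped blocks. These counts match one failure in the LLaMA-7B configuration of [1]. The angles are illustrative and were not measured.

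| Angle per block | Noise correlation | Equivalent intact replicas |
|---|---|---|
| 0.05 | 0.990 | 3.81 |
| 0.10 | 0.961 | 3.41 |
| 0.15 | 0.914 | 3.10 |
| 0.20 | 0.851 | 3.00 |

## 6 Conclusions and limitations

The bias of a degraded replica can be removed without an additional backward pass. The optimal cost of doing so is determined by one angle, which depends on the turns made by the individual blocks rather than on the end-to-end gradient error.

The constant is exact for a common fault. For different faults, Theorem 3 leaves a factor $2n/h$ or $4n/h$ in the excess noise level. The lower bounds are worst-case over a profile and use quadratic objectives. They do not cover algorithms that inspect activations or losses. They also exclude reuse of samples, except in the case treated in Appendix B. We assume a common data distribution, and we have run no training experiments.

## Appendix A. Proofs

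### A.1 Proofs of Theorem 1 and Corollary 1

A pass with gains $u$ and weights $a_k$ returns $(a_kg_k(w,\xi;u))_k$. Its $k$-th component is a linear function of the *coefficient tensor* $a_k\,u_1\otimes\dots\otimes u_{\ell(k)-1}$. Define the *cost* of the pass as
$$C=\sum_k\sigma_k^2a_k^2\prod_{\ell<\ell(k)}|u_\ell|_\ell^2 .$$
Under Assumption 2, its output has second moment at most $C(1+\rho\|\nabla f(w)\|^2)$.

**Lemma 1 (Cancellation).** *For every group $k$, the coefficient tensors of the two passes satisfy $\mathbb EH^k+\lambda_1D^k=\mathbf 1^{\otimes(\ell(k)-1)}$.*

*Proof.* Let $H_\ell^k$ and $D_\ell^k$ be the tensors of the passes started at layer $\ell\le\ell(k)$, with $H$ not yet switched. Let $E_\ell=\mathbf 1^{\otimes(\ell(k)-\ell)}$. We show by downward induction that $\mathbb EH^k_\ell=E_\ell-\lambda_\ell D^k_\ell$. For $\ell=\ell(k)$, this is the definition of the weights. For smaller $\ell$,
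$$\mathbb EH^k_\ell=\mathbf 1\otimes(E_{\ell+1}-\lambda_{\ell+1}D^k_{\ell+1})+(\lambda_{\ell+1}\mathbf 1-\lambda_\ell d_\ell)\otimes D^k_{\ell+1}=E_\ell-\lambda_\ell D_\ell^k,$$
provided that the term of any branch with probability zero vanishes.

If $p_\ell=0$, we are in case (a), in case (b), or in case (c) with $\lambda_\ell=\lambda_{\ell+1}=0$. Each gives $\lambda_{\ell+1}\mathbf 1=\lambda_\ell d_\ell$, so the second term vanishes.

If $p_\ell=1$, then $\lambda_{\ell+1}=1$ and $\psi_{\ell+1}=0$. By (1), no later layer meets $S$ or $K$. Hence $D^k_{\ell+1}=E_{\ell+1}$, and the first term vanishes. ∎

**Lemma 2 (Cost).** *The cost of $D$ is $\sigma^2\cos^2\Psi$. With probability one, the cost of $H$ is $\sigma^2N(\lambda_1,\Psi)^2$, where*
$$N(\lambda,\psi)^2=|1-\lambda\cos\psi\,e^{i\psi}|^2=\sin^2\psi+(1-\lambda)^2\cos^2\psi .$$

*Proof.* We show by downward induction that the passes started at layer $\ell$ cost $R_\ell\cos^2\psi_\ell$ and $R_\ell N(\lambda_\ell,\psi_\ell)^2$.

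Put $U_\ell=R_\ell-R_{\ell+1}-W_\ell$. By (1),
$$R_\ell\cos^2\psi_\ell=U_\ell+R_{\ell+1}\cos^2\chi_\ell .\tag{3}$$
The groups of layer $\ell$ contribute $U_\ell$ to the cost of $D$, and $W_\ell+(1-\lambda_\ell)^2U_\ell$ to the cost of $H$. This settles $\ell=L+1$. For $\ell\le L$, by (1) and (3), it suffices to show that the later groups contribute $R_{\ell+1}\cos^2\chi_\ell$ and $R_{\ell+1}N(\lambda_\ell,\chi_\ell)^2$, respectively.

For $D$, this follows from $|d_\ell|_\ell\cos\psi_{\ell+1}=\cos\chi_\ell$, which holds in all three cases. For $H$, case (a) is immediate, and case (b) follows from $N(0,\cdot)=N(\cdot,\pi/2)=1$.

In case (c), abbreviate $\psi=\psi_{\ell+1}$, $\theta=\theta_\ell$, $\chi=\psi+\theta$ and $p=p_\ell$. Consider the complex numbers
$$z=\lambda_\ell\cos\chi\,e^{i\chi},\qquad y=p+(1-p)z .$$
The definitions of $p_\ell$ and $\lambda_{\ell+1}$ give
$$\operatorname{Im}(ye^{-i\psi})=-p\sin\psi+(1-p)\lambda_\ell\cos\chi\sin\theta=0,\qquad \operatorname{Re}(ye^{-i\psi})=\lambda_{\ell+1}\cos\psi .$$
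Thus $y=\lambda_{\ell+1}\cos\psi\,e^{i\psi}$, and
$$N(\lambda_{\ell+1},\psi)=|1-y|=(1-p)|1-z| .$$
The vectors $\lambda_{\ell+1}\cos\psi\,\mathbf 1$ and $\lambda_\ell\cos\psi\,d_\ell$ have lengths $|y|$ and $|z|$, and lie on rays at angle $\theta$. Therefore
$$\cos\psi\,|\lambda_{\ell+1}\mathbf 1-\lambda_\ell d_\ell|_\ell=|y-z|=p\,|1-z| .$$
The two branches divide their gains by $1-p$ and $p$, respectively. On either branch, the later groups thus cost $R_{\ell+1}|1-z|^2=R_{\ell+1}N(\lambda_\ell,\chi)^2$. ∎

*Proof of Theorem 1.* The case $m=0$ is immediate. Otherwise, Lemma 1 with $\lambda_1=m/n$ gives $\mathbb EH_j=\nabla f-\frac1n\sum_i\mathbb ED_i$. Hence $\mathbb E\hat g=\nabla f$.

The $n$ terms of $\hat g$ are independent, so its variance is at most the sum of their second moments. By Lemma 2, this sum is at most $1+\rho\|\nabla f\|^2$ times
$$\frac{\sigma^2}{hm}\sum_i\Big(\sin^2\Psi_i+\frac{h^2}{n^2}\cos^2\Psi_i\Big)+\frac{\sigma^2}{n^2}\sum_i\cos^2\Psi_i=\frac{\sigma^2}m\sum_i\Big(\frac{\sin^2\Psi_i}{h}+\frac{\cos^2\Psi_i}{n}\Big)=V.\qquad∎$$

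*Proof of Corollary 1.* By smoothness, Theorem 1 and $\eta\beta(1+\rho\bar V)\le1$,
$$\mathbb Ef(w^{(t+1)})\le\mathbb Ef(w^{(t)})-\frac\eta2\,\mathbb E\|\nabla f(w^{(t)})\|^2+\frac{\beta\eta^2\bar V}2 .$$
Summing over $t$ bounds the average by $2\Delta/(\eta T)+\beta\eta\bar V$. Substituting $\eta$ gives the claim. ∎

### A.2 Proofs of Theorem 2 and Corollary 2

Call gains *unit* if $|u_\ell|_\ell=1$ for every $\ell$.

**Lemma 3 (Planar representation).** *For every fault there are complex-valued, real-multilinear forms $Z_k(u_1,\dots,u_{\ell(k)-1})$ with the following properties.*

1. *$|\sum_ka_kZ_k(u)|\le\|a\|_2$ for all real $a$ and unit $u$.*
2. *$\sum_k\sigma_kZ_k(\mathbf 1)=\sigma e^{i\Psi}$.*
3. *$Z_k(u)$ is real whenever $k\notin K$ and $u$ is admissible.*

*Proof.* For block $\ell$, choose the orthonormal basis $\mathbf 1,\mathbf 1^\perp$ with $\mathbf e/|\mathbf e|_\ell=\cos\theta_\ell\,\mathbf 1-\sin\theta_\ell\,\mathbf 1^\perp$. For $\omega\in[0,\theta_\ell]$, define
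$$\zeta_{\ell,\omega}(x\mathbf 1+y\mathbf 1^\perp)=e^{i\omega}\Big(x+iy\,\frac{\tan\omega}{\tan\theta_\ell}\Big).\tag{4}$$
This linear map is a contraction. It sends $\mathbf 1$ to $e^{i\omega}$, and $\mathbf e/|\mathbf e|_\ell$ to the real number $\cos\theta_\ell/\cos\omega$. For $\omega=0$ it is real everywhere.

By downward induction, we build forms $Z^\ell_k$ for the layers $\ell,\dots,L+1$ that have properties 1–3, with $\sqrt{R_\ell}\,e^{i\psi_\ell}$ in property 2. For groups with $\ell(k)>\ell$, put
$$Z'_k=\zeta_{\ell,\chi_\ell-\psi_{\ell+1}}(u_\ell)\,Z_k^{\ell+1}.$$
These forms have properties 1–3 with the value $\sqrt{R_{\ell+1}}\,e^{i\chi_\ell}$. For $\ell=L+1$ there are no such groups.

Let $A=\sqrt{R_\ell}\cos\psi_\ell$ and $A'=\sqrt{R_\ell}\sin\psi_\ell$. With $0/0=0$, define
$$Z^\ell_k=\begin{cases}\sigma_k/A,&\ell(k)=\ell,\ k\notin K,\\[2pt] i\sigma_k/A',&\ell(k)=\ell,\ k\in K,\\[2pt] \dfrac{\sqrt{R_{\ell+1}}\cos\chi_\ell}{A}\operatorname{Re}Z'_k+i\,\dfrac{\sqrt{R_{\ell+1}}\sin\chi_\ell}{A'}\operatorname{Im}Z_k',&\ell(k)>\ell.\end{cases}$$
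By (3) and (1), the squared numerators over $A$ sum to $A^2$, and those over $A'$ sum to $A'^2$, counting the last line once. This gives property 2. Property 3 is inherited from $Z'$.

For property 1, put $x=\sum_{\ell(k)>\ell}a_kZ_k'(u)$. Applying Cauchy–Schwarz separately to the real and imaginary parts gives
$$\Big|\sum_ka_kZ_k^\ell(u)\Big|^2\le\sum_{\ell(k)=\ell}a_k^2+(\operatorname{Re}x)^2+(\operatorname{Im}x)^2\le\|a\|_2^2 .\qquad∎$$

**Lemma 4 (Information bound).** *Let $Y_k(u_1,\dots,u_{\ell(k)-1})$ be real multilinear forms with $\sum_kY_k(u)^2\le1$ for unit $u$. Suppose that replica $i$, with fault $(S_i,K_i)$, satisfies $\sum_{k\notin K_i}Y_k(u)^2\le B_i$ for all its admissible unit gains. Then*
$$\liminf_{T\to\infty}T\mathcal M_T\ge\frac{\big(\sum_k\sigma_kY_k(\mathbf 1)\big)^2}{\sum_{i=1}^nB_i}.$$

*Proof.* **The instance.** Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$ with $8\varepsilon^2\le\gamma\min_k\sigma_k^2$. Give each group one coordinate $w_k$ and an unknown parameter $z_k\in[-\varepsilon,\varepsilon]$. Put $\Pi_k(u)=\prod_{\ell<\ell(k)}\langle u_\ell,\mathbf 1\rangle_\ell$ and
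$$g_k(w,\xi;u)=w_k\Pi_k(u)-z_kY_k(u)+\sqrt{1-\gamma}\,\sigma_k\langle\xi_k,u_1\otimes\dots\otimes u_{\ell(k)-1}\rangle .\tag{5}$$
Here the $\xi_k$ are independent standard Gaussian tensors for the product inner product. Then $\nabla f(w)=w-w^\star$, where $w^\star_k=z_kY_k(\mathbf 1)$ and $\|w^\star\|\le\varepsilon$.

For unit $u$, the variance of $g_k$ is $(1-\gamma)\sigma_k^2$, and its mean is
$$(w_k-w_k^\star)\Pi_k(u)+z_k\big(Y_k(\mathbf 1)\Pi_k(u)-Y_k(u)\big).$$
The squared mean is at most $2\|\nabla f(w)\|^2+8\varepsilon^2$. Since $\rho\sigma_k^2\ge2$, Assumption 2 holds for unit gains, and by homogeneity for all gains.

**Realization by a network.** Take the residual stream $(\mathbb R^2)^{\otimes L}$, and let the loss be the standard inner product of the output with $\mathbf e^{\otimes L}$. Let $J_\ell^\top$ act on the $\ell$-th factor as $(x,y)\mapsto(0,x)$. The backward signal entering layer $j$ is then $u_1\otimes\dots\otimes u_{j-1}\otimes\mathbf e^{\otimes(L-j+1)}$. Let group $k$ add to the stream a vector that is quadratic in $w_k$, and whose derivative represents the multilinear form (5). The resulting gradients are exactly (5).

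**The risk.** By homogeneity, we may assume that all queries use unit gains. Draw the $z_k$ independently with density $q(z)=\varepsilon^{-1}\cos^2(\pi z/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. This density has Fisher information $\pi^2/\varepsilon^2$. Let $Q_k$ be the expected sum of $Y_k(u)^2$ over the queries that return group $k$. Then $\sum_kQ_k\le T\sum_iB_i$.

Let $\Lambda_k$ be the derivative in $z_k$ of the log joint density of $z$ and the answers, given the algorithm's randomness. It is the sum of $q'(z_k)/q(z_k)$ and one Gaussian score for each such query. These scores are martingale differences, so
$$\mathbb E\Lambda_k^2=\frac{\pi^2}{\varepsilon^2}+\frac{Q_k}{(1-\gamma)\sigma_k^2}.$$
Projecting $\hat w$ onto the unit ball can only reduce its error, so we may assume it is bounded. Integration by parts in $z_k$ gives $\mathbb E[(\hat w_k-w_k^\star)\Lambda_k]=Y_k(\mathbf 1)$. Multiply by $\sigma_k$, sum over $k$, and apply Cauchy–Schwarz:
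$$\Big(\sum_k\sigma_kY_k(\mathbf 1)\Big)^2\le\mathbb E\|\hat w-w^\star\|^2\Big(\frac{\pi^2\sigma^2}{\varepsilon^2}+\frac{T\sum_iB_i}{1-\gamma}\Big).$$
The worst-case risk is at least this Bayes risk. Let $T\to\infty$, and then $\gamma\to0$. ∎

*Proof of Theorem 2.* **Lower bound.** Take $Y_k=\operatorname{Re}(e^{-i\alpha}Z_k)$. Property 1 gives $\sum_kY_k^2\le1$, so we may take $B_i=1$ for intact replicas. Properties 1 and 3 allow $B_i=\cos^2\alpha$ for degraded replicas. Property 2 gives $\sum_k\sigma_kY_k(\mathbf 1)=\sigma\cos(\alpha-\Psi)$. By Lemma 4,
$$\liminf_{T\to\infty} T\mathcal M_T\ge\sigma^2\,\frac{(\cos\alpha\cos\Psi+\sin\alpha\sin\Psi)^2}{n\cos^2\alpha+h\sin^2\alpha}.$$
Choose $(\cos\alpha,\sin\alpha)$ proportional to $(n^{-1}\cos\Psi,\ h^{-1}\sin\Psi)$. The right side becomes $\sigma^2(n^{-1}\cos^2\Psi+h^{-1}\sin^2\Psi)=V$.

**Upper bound.** Put $x_t=t^2\,\mathbb E\|w^{(t)}-w^\star\|^2$. With step sizes $1/(t+1)$, Theorem 1 gives
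$$x_1\le V(1+\rho),\qquad x_{t+1}\le(1+\rho V/t^2)\,x_t+V .$$
The product $\prod_t(1+\rho V/t^2)$ converges, so $x_t=\mathcal O(t)$. Substituting this back gives $x_T\le VT+\mathcal O(\log T)$, uniformly over the class. This argument applies to every fault pattern with $h\ge1$. ∎

*Proof of Corollary 2.* Discarding uses $h$ replicas for groups of total squared scale $X=\sum_{\ell\le a}W_\ell+R_{a+1}$, and $n$ replicas for the rest. Its noise level is therefore $\sigma^2/n+mX/(nh)$. Unrolling (1) through layer $a$ gives $\sigma^2\sin^2\Psi=X-R_{a+1}\cos^2\chi_a$. Comparing with Theorem 2 proves the claim. ∎

### A.3 Proof of Theorem 3

The upper bound was proved above. Let the intervals be $I_1,\dots,I_P$ in backward order. For interval $I_p$ and its fault $(S_p,K_p)$, use the following notation.

- $\tau_p^2$ is the sum of $\sigma_k^2$ over the groups in $I_p$, and $\bar\tau_p^2=\sum_{q>p}\tau_q^2$.
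- $\Psi^{(p)}$ is the fault angle in the whole network.
- $\Phi_p$ is the fault angle in the subnetwork formed by $I_p$, cut after its last layer that has a group. If $I_p$ has no group, put $\Phi_p=0$.
- $\Theta_p=\min\{\sum_{\ell\in S_p}\theta_\ell,\pi/2\}$.

**Step 1: splitting the fault angle.** We claim that
$$\sigma\sin\Psi^{(p)}\le\tau_p\sin\Phi_p+\bar\tau_p\sin\Theta_p .\tag{6}$$
Take $Z$ from Lemma 3 for this fault in the whole network. The left side of (6) equals $\sum_k\sigma_k\operatorname{Im}Z_k(\mathbf 1)$. By property 3, the groups before $I_p$ contribute zero.

For the groups in $I_p$, fix the earlier gains at $\mathbf 1$ and apply Lemma 1 to the subnetwork with $\lambda_1=1$. The forms $\operatorname{Im}Z_k$ vanish on the coefficient tensors of the degraded pass. These groups therefore contribute the expectation of $\sum_ka_k\sigma_k\operatorname{Im}Z_k(u)$ over the correcting pass. By property 1 and homogeneity, this is at most the square root of the cost of that pass. By Lemma 2, that square root is $\tau_p\sin\Phi_p$.

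For the groups after $I_p$, if there are any, put $x(u)=\bar\tau_p^{-1}\sum_k\sigma_k\operatorname{Im}Z_k(u)$. This form is bounded by $1$ on unit gains and vanishes on admissible gains. As one gain rotates, $x$ is a sinusoid of amplitude at most $1$, so $\arcsin x$ is $1$-Lipschitz in the rotation angle. Rotating the gains in $S_p$ one at a time from $\mathbf e/|\mathbf e|_\ell$ to $\mathbf 1$ gives $x(\mathbf 1)\le\sin\Theta_p$. This proves (6).

**Step 2: one family of forms for all faults.** Let $Y^{(p)}$ be the forms from the proof of Theorem 2 for subnetwork $p$, with $\alpha=\Phi_p$. For the blocks of $I_p$, choose angles $0\le\omega_\ell\le\theta_\ell\,\mathbb I[\ell\in S_p]$ that sum to $\Theta_p$. Using (4), put
$$y_p(u)=\operatorname{Re}\Big(e^{-i\Theta_p}\prod_{\ell\in I_p,\ \ell\le L}\zeta_{\ell,\omega_\ell}(u_\ell)\Big).$$
Then $y_p(\mathbf 1)=1$ and $|y_p|\le1$ on unit gains. On unit gains that are admissible for fault $p$, we have $|y_p|\le\cos\Theta_p$.

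For a group $k$ in $I_q$, define
$$Y_k=\frac{\tau_q}{\sigma}\,y_1\cdots y_{q-1}\,Y^{(q)}_k .$$
These forms satisfy $\sum_kY_k^2\le1$ on unit gains, and $\sum_k\sigma_kY_k(\mathbf 1)=\sum_q\tau_q^2/\sigma=\sigma$. For a replica with fault $p$, we may take
$$B_i=1-\frac{\tau_p^2\sin^2\Phi_p+\bar\tau_p^2\sin^2\Theta_p}{\sigma^2}\le1-\frac12\sin^2\Psi^{(p)},$$
where the inequality follows from (6). Lemma 4 now gives
$$\liminf_{T\to\infty}T\mathcal M_T\ge\frac{\sigma^2}{n-s/2}\ge\frac{\sigma^2}n\Big(1+\frac s{2n}\Big).$$

**Step 3: adjacent stages.** The pairs of stages $\{j,j+1\}$ with $j$ odd are disjoint, and so are those with $j$ even. One of the two classes accounts for at least $s/2$. Making the replicas of the other class intact can only decrease $\mathcal M_T$. Step 2 then gives the bound with $4n$. ∎

## Appendix B. Discussions

**Reusing samples.** A classical control variate evaluates the exact and skipped gradients on the same sample, which our model forbids. For a single parameter group, this does not improve the minimax constant. Suppose each replica may handle $T$ samples, share them with other replicas, and run any number of admissible passes on each.

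In (5), replace the Gaussian inner product by $\xi'\operatorname{Re}Z(u)+\xi''\operatorname{Im}Z(u)$, where $\xi'$ and $\xi''$ are independent standard Gaussians. Assumption 2 still holds, because $|Z|\le1$ on unit gains. Every answer on a given sample is now a known function of two independent observations,
$$-z\cos\alpha+\sqrt{1-\gamma}\,\sigma\xi'\qquad\text{and}\qquad-z\sin\alpha+\sqrt{1-\gamma}\,\sigma\xi''.$$
By property 3, the answers of a degraded replica depend only on the first. At most $nT$ observations of the first kind and $hT$ of the second are therefore used. The Fisher information is at most
$$\frac{T(n\cos^2\alpha+h\sin^2\alpha)}{(1-\gamma)\sigma^2},$$
which is the bound used in the proof of Theorem 2. With several groups, we leave open the exact constant when samples may be reused.
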